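# Short Proofs for Time- versus Event-Triggered Single-Integrator Consensus under TDMA and Pure ALOHA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meister, Dürr and Allgöwer compare two ways of keeping $N$ noisy single integrators near consensus over one broadcast channel: periodic transmission with TDMA and level-triggered transmission with pure ALOHA. We give a short, self-contained proof of their cost formulas and of their conclusion that periodic transmission is better for many agents or near full network load. One renewal computation covers delay and loss together. The Cauchy–Schwarz inequality replaces the extreme value theory of earlier proofs and shows that $N\ge 800$ agents suffice. The ALOHA cost formula is proved under the hypotheses implicit in its original derivation: losses are independent, and each arriving packet removes the disagreement created before it was sent. For losses caused by actual collisions, the formula needs a correction, which we compute. The comparison holds in both cases.

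**Keywords:** Event-triggered control, Consensus, Medium access control, Renewal theory, Brownian exit times.

## 1. Introduction

Åström and Bernhardsson (2002) showed that, for one noisy integrator, event-triggered control (ETC) achieves a lower cost than time-triggered control (TTC) at the same mean sampling rate. A shared network can reverse this ranking. Rabi and Johansson (2009) quantified the effect of packet loss, and Blind and Allgöwer (2013) treated loss and delay under several medium access control (MAC) protocols.

For consensus of $N$ agents, the ranking can reverse even on an ideal network. Meister et al. (2022a, 2024) proved that TTC beats level-triggered ETC for all sufficiently large $N$. They bound the cost difference from below by the variance of the inter-event time minus an error term. They then obtain the variance from a Gumbel limit theorem with convergence of moments. The shortest proof we know is that of Meister and Allgöwer (2023, Theorem 1), which keeps the Gumbel limit and uses lower semicontinuity of the variance.

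Meister et al. (2022b) added the shared network to this problem. Their main theorem (Theorem 14) gives the cost of ETC under pure ALOHA. It is derived from a renewal formula between successful transmissions, a lemma on delays, and a lemma on losses that sums a double series. They conclude that TTC with Time Division Multiple Access (TDMA) is better at every feasible load if $N$ is large, and for every $N$ if the load is high.

We reprove the theorem and both conclusions, using only classical results from outside this paper. There are three steps.

- **Cost.** We charge each noise increment for the time during which it remains uncorrected. The ideal cost, the loss term and the delay term then come from one computation.
- **Many agents.** We keep the comparison of a variance with an error term from Meister et al. (2022a). Our error term is a covariance with the inter-event time, so Cauchy–Schwarz relates it directly to the variance. No limit theorem is needed, and the threshold $N\ge800$ is explicit.
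- **High load.** The original argument asserts that the inter-event time exceeds its mean with probability $1/2$, which treats the mean as a median. We prove the upper bound $1-1/e$, and this suffices.

The derivation in Meister et al. (2022b) treats losses as independent of each other and of the noise. We state this hypothesis explicitly and prove the cost formula under it for all $N\ge2$ and all loads. Actual channel access is correlated with the plant, as Ramesh et al. (2014) discuss in a related setting. We show that the formula is not exact for actual collisions, and that both conclusions remain true for them.

Section 2 describes the model. Section 3 contains the three steps, and Section 4 applies them to the MAC protocols. Section 5 treats actual collisions and is not needed for the earlier results. Section 6 concludes.

## 2. Setup and Problem Formulation

Consider $N\ge2$ agents

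$$
\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0, \tag{1}
$$

where $v_1,\dots,v_N$ are independent standard Brownian motions. Let $L$ be the Laplacian of the complete graph, and write $q(x)=x^\top Lx=\sum_{i<j}(x_i-x_j)^2$ and $c=N(N-1)$. The cost is

$$
J=\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E[q(x(t))]\,\mathrm dt. \tag{2}
$$

Set $t_0=0$. At each event time $t_k$, $k\ge1$, one agent broadcasts its state in packet $k$. Under TTC, the gaps $T_k=t_k-t_{k-1}$ equal a constant $T_{\rm TT}>0$. Under ETC, all agents know the event times. An agent transmits when its displacement since the last event, control jumps excluded, reaches $\Delta>0$:

$$
t_k=\inf\{t>t_{k-1}:\ \max_i|v_i(t)-v_i(t_{k-1})|\ge\Delta\}. \tag{3}
$$

For both schemes, put $T=T_1$ and $\mu=\mathbb E[T]\in(0,\infty)$. A transmission takes time $\tau>0$. The network load is $\rho=\tau/\mu$, and the normalized cost is $\tilde J=J/(c\tau)$.

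**Assumption 1.** Packet $k$ is either lost for all agents or reaches all of them at time $t_k+\tau$. If it arrives and was sent by agent $j$, an impulse moves each agent $i$ to

$$
x_j(t_k)+v_i(t_k+\tau)-v_i(t_k). \tag{4}
$$

No other input is applied.

This is the state evolution used in the proof of Lemma 6 of Meister et al. (2022b). The impulse equals their input $x_j(t_k)-x_i(t_k)$ whenever no other packet arrives during the transmission, which is always so if overlapping packets collide. Otherwise, agent $i$ subtracts the impulses it has applied since $t_k$.

For the losses, we consider two alternatives.

**Assumption 2 (independent losses).** Each packet is lost with probability $p<1$, independently of the other packets and of $v$.

**Assumption 3 (actual collisions).** Packet $k$ arrives if and only if $T_k\ge\tau$ and $T_{k+1}\ge\tau$. Here $t_0$ counts as a transmission.

Meister et al. (2022b) compute $p$ from Assumption 3 and the cost from Assumption 2. The latter enters the proof of their Lemma 7, where the unconditioned cost of $m$ attempts is weighted by $(1-p)p^{m-1}$. Section 4 uses the same model.

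## 3. Cost Analysis of the Triggering Schemes

We first derive one cost formula for both schemes and then specialize it.

### 3.1 General Cost Analysis

Let $Q=\mathbb E\big[\int_0^Tv_1(t)^2\,\mathrm dt\big]$. We begin with a symmetry observation, as in Meister et al. (2022a, Fact 2).

**Fact 4.** *For both schemes, $\mathbb E\big[\int_0^Tq(v(t))\,\mathrm dt\big]=cQ$ and $\mathbb E[q(v(T))\mid T]=c\,\mathbb E[v_1(T)^2\mid T]$. In particular, $\mathbb E[q(v(T))]=c\mu$.*

**Proof.** Permuting the coordinates of $v$ or changing their signs preserves $T$ and the law of $v$. Hence the mixed terms of $q$ average to zero, and its $c$ square terms contribute equally. The last claim follows from Wald's identity $\mathbb E[v_1(T)^2]=\mu$. ∎

Let $K$ be the index of the first packet that arrives, and let $R=t_K-t_1$. The next proof uses the accounting behind Little's law in the form $H=\lambda G$ (Heyman and Stidham, 1980), with noise increments as customers.

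**Lemma 5.** *Let Assumption 1 and one of Assumptions 2 and 3 hold. Then, for both schemes,*

$$
J=\bar{\bar J}+c\tau+\frac{\mathbb E[q(v(T))\,R]}{\mu}, \tag{5}
$$

*where $\bar{\bar J}=cQ/\mu$ is the cost without loss or delay. Under Assumption 2, this becomes*

$$
J=\bar{\bar J}+c\left(\frac{p\,\mu}{1-p}+\tau\right). \tag{6}
$$

**Proof.** Let $r_k$ be the first arrival time of a packet with index at least $k$. Define

$$
y_k(t)=\big(v(t\wedge t_k)-v(t\wedge t_{k-1})\big)\,\mathbf 1\{t<r_k\},
$$

the $k$th noise increment for as long as it is uncorrected. Let $m$ be the last packet to have arrived by time $t$, with $m=0$ if there is none. By (4), $x(t)$ equals $v(t)-v(t_m)=\sum_ky_k(t)$ up to a common shift of all coordinates, which $q$ ignores. Only finitely many terms of this sum are nonzero.

By the strong Markov property, the increment paths of $v$ between events are i.i.d. and symmetric. Multiplying them by independent fair signs preserves their joint law with the losses and changes no $t_k$ or $r_k$. Averaging over the signs removes the cross terms, so

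$$
\mathbb E[q(x(t))]=\sum_{k\ge1}\mathbb E[q(y_k(t))].
$$

The process $y_k$ vanishes before $t_{k-1}$. Its shift $y_k(t_{k-1}+\cdot)$ depends only on the increment paths and losses with index at least $k$. It is therefore independent of $t_{k-1}$ and distributed as $y_1$. With $g(s)=\mathbb E[q(y_1(s))]$ and $U(t)=\sum_{k\ge0}\mathbb P(t_k\le t)$, we get

$$
\frac1M\int_0^M\mathbb E[q(x(t))]\,\mathrm dt=\int_0^\infty g(s)\,\frac{U(M-s)}M\,\mathrm ds\ \longrightarrow\ \frac1\mu\int_0^\infty g(s)\,\mathrm ds .
$$

The limit follows from the elementary renewal theorem $U(M)/M\to1/\mu$ and dominated convergence, since $U(M-s)\le U(M)$. If $\int g=\infty$, it follows from Fatou's lemma.

Now $y_1$ equals $v$ until time $T$, stays at $v(T)$ for a further time $R+\tau$, and is zero afterwards. Thus $\int g=cQ+c\mu\tau+\mathbb E[q(v(T))R]$ by Fact 4. This proves (5), and the case $R=\tau=0$ identifies $\bar{\bar J}$.

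Under Assumption 2, $R=T_2+\dots+T_K$ is independent of $v(T)$ and has mean $\mu\,\mathbb E[K-1]=\mu p/(1-p)$. This gives (6). ∎

**Remark 6.** The same proof covers i.i.d. delays $d_k$ that are independent of the noise and the losses, provided packets arrive in order. Then $\mathbb E[d_k]$ replaces $\tau$ in (6).

### 3.2 Time-Triggered Control

For periodic events, the cost is explicit.

**Theorem 7.** *Under Assumptions 1 and 2, TTC has cost*

$$
J_{\rm TT}=N(N-1)\left(\frac{T_{\rm TT}}2+\frac{p\,T_{\rm TT}}{1-p}+\tau\right).
$$

**Proof.** Insert $Q=\int_0^{T_{\rm TT}}t\,\mathrm dt$ into (6). ∎

### 3.3 Event-Triggered Control

Let $\sigma$ be the exit time of $v_1$ from $(-1,1)$. Denote its distribution function by $F$ and its density by $f$, and put $S=1-F$. We use three classical formulas; see Mörters and Peres (2010) for (i) and (ii), and Pitman and Yor (2003) for (iii).

**Fact 8.** *Let $\lambda_n=(2n+1)^2\pi^2/8$ for $n\ge0$.*

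*(i) The hitting time of each of the levels $\pm1$ has density $h(t)=(2\pi t^3)^{-1/2}e^{-1/(2t)}$. Since $\sigma$ is one of these two times, $f\le2h$.*

*(ii) For $t>0$,*

$$
S(t)=\frac4\pi\sum_{n\ge0}\frac{(-1)^n}{2n+1}\,e^{-\lambda_nt}. \tag{7}
$$

*(iii) For $s\ge0$, we have $\mathbb E[e^{-s\sigma}]=1/\cosh\sqrt{2s}=\prod_n(1+s/\lambda_n)^{-1}$. That is, $\sigma$ is distributed as a sum of independent exponential variables with rates $\lambda_n$.*

Let $\mu_1$ be the value of $\mu$ for $\Delta=1$. Brownian scaling gives $\mathbb P(T>t)=S(t/\Delta^2)^N$ and $\mu=\Delta^2\mu_1$, and it shows that $Q$ is proportional to $\Delta^4$. Consequently,

$$
\kappa:=\frac Q{\mu^2}=\frac{\bar{\bar J}_{\rm ET}(\Delta=1)}{N(N-1)\,\mu_1} \tag{8}
$$

depends only on $N$. The corresponding ratio for TTC is $1/2$.

**Lemma 9.** *If $N\ge800$, then $\kappa>1/2$.*

**Proof.** Take $\Delta=1$. Optional stopping of $v_1(t)^2-t$ at $\sigma\wedge t$ gives

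$$
\mathbb E[v_1(t)^2-t;\ \sigma>t]=-\mathbb E[1-\sigma;\ \sigma\le t]\ge-F(t).
$$

The other agents are independent of $v_1$, so $\mathbb E[v_1(t)^2;\,T>t]\ge tS(t)^N-F(t)S(t)^{N-1}$. Integration over $t$ yields

$$
2Q-\mu^2\ \ge\ \operatorname{Var}(T)-2\delta,\qquad \delta:=\int_0^\infty FS^{N-1}\,\mathrm dt. \tag{9}
$$

Next, we write $\delta$ as a covariance. Put $Z=(N-1)/(NS(T))$. Since $S(T)$ has density $Nu^{N-1}$ on $(0,1)$, we have $\mathbb E[Z]=1$ and $\operatorname{Var}(Z)=1/(N(N-2))$. Moreover,

$$
\mathbb E[TZ]=\int_0^\infty t\,(N-1)fS^{N-2}\,\mathrm dt=\int_0^\infty S^{N-1}\,\mathrm dt=\mu+\delta .
$$

Hence $\delta=\operatorname{Cov}(T,Z)$, and Cauchy–Schwarz gives

$$
\operatorname{Var}(T)\ge N(N-2)\,\delta^2. \tag{10}
$$

By (9) and (10), it remains to check that $N(N-2)\delta>2$. On $(0,1/9]$, the function $h$ is increasing, so $f\le2h(1/9)=0.239\ldots<1/4$. Also, $F(1/9)\ge\mathbb P(|v_1(1)|\ge3)=0.00269\ldots>2/N$. Substituting $u=F(t)$, we obtain

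$$
\delta\ge4\int_0^{2/N}u(1-u)^{N-1}\,\mathrm du=\frac{4\big(1-3(1-2/N)^N\big)}{N(N+1)}\ge\frac{4(1-3e^{-2})}{N(N+1)} .
$$

Therefore $N(N-2)\delta>2.3\cdot798/801>2$. ∎

**Remark 10.** Applying Cauchy–Schwarz to a likelihood ratio, as in (10), is the device of Hammersley (1950) and Chapman and Robbins (1951). Here $Z$ compares $N-1$ agents with $N$ agents. The numerical values serve only to make the threshold explicit, since its existence needs just $f(t)\to0$ as $t\to0$. We have not optimized it. The simulations of Meister and Allgöwer (2023) place the crossover near $40$.

For high loads, we need one more property of $T$.

**Lemma 11.** *Under ETC, $\mathbb P(T>\mu)\le1-1/e$ for every $N$.*

**Proof.** Take $\Delta=1$. Exponential densities and distribution functions are log-concave. Log-concavity is preserved by convolution (Prékopa, 1973) and by pointwise limits. By Fact 8(iii), $F$ is thus log-concave, so $f/F$ is nonincreasing. The distribution function $G=1-S^N$ of $T$ satisfies

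$$
\frac{G'}G=\frac fF\cdot\frac N{1+S^{-1}+\dots+S^{-(N-1)}} .
$$

Both factors are nonnegative and nonincreasing, so $\log G$ is concave. Since $G(T)$ is uniform on $(0,1)$, Jensen's inequality gives $\log G(\mu)\ge\mathbb E[\log G(T)]=-1$. ∎

The last step is the standard proof of the one-dimensional log-concave form of the inequality of Grünbaum (1960).

## 4. Medium Access Control Protocols

It remains to insert the loss probability of each protocol and compare the costs.

### 4.1 Time Division Multiple Access

Scheduled packets never overlap if $\rho\le1$, so $p=0$. For $\rho>1$, every packet collides.

**Theorem 12.** *Under Assumption 1, TTC with TDMA has normalized cost*

$$
\tilde J_{\rm TT,TDMA}=\frac1{2\rho}+1,\qquad\rho\in(0,1].
$$

**Proof.** Set $p=0$ in Theorem 7 and divide by $c\tau$. ∎

### 4.2 Pure ALOHA

Under pure ALOHA, agents transmit as soon as they trigger. Write $a=\mathbb P(T>\tau)\in(0,1)$.

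**Lemma 13.** *Under ETC, a packet collides with probability $p_{\rm PA}=1-a^2$, where $a=S(\mu_1\rho)^N$ and $S$ is given by (7).*

**Proof.** A packet avoids collision exactly when the two adjacent gaps are at least $\tau$. These gaps are independent and have the continuous law of $T$. Finally, $\tau/\Delta^2=\mu_1\rho$. ∎

We now obtain the main theorem of Meister et al. (2022b).

**Theorem 14.** *Let Assumptions 1 and 2 hold with $p=p_{\rm PA}$. For all $N\ge2$ and $\rho\in(0,\infty)$, ETC has normalized cost*

$$
\tilde J_{\rm ET,PA}=\frac{\bar{\bar J}_{\rm ET}(\Delta=1)}{N(N-1)\,\mu_1}\cdot\frac1\rho+\frac{p_{\rm PA}}{1-p_{\rm PA}}\cdot\frac1\rho+1. \tag{11}
$$

**Proof.** Divide (6) by $c\tau=c\mu\rho$ and use (8). ∎

The comparison follows. Its second part shows that ETC cannot reach the best TDMA cost, $3/2$, by overloading the network.

**Theorem 15.** *Under the assumptions of Theorem 14, the following statements hold.*

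*(a) If $N\ge800$, then $\tilde J_{\rm ET,PA}>\tilde J_{\rm TT,TDMA}$ for all $\rho\in(0,1]$.*

*(b) For all $N\ge2$ and $\rho\ge1$, we have $\tilde J_{\rm ET,PA}\ge e/(e-1)>3/2$.*

*(c) There is a $\rho_0<1$ such that $\tilde J_{\rm ET,PA}>\tilde J_{\rm TT,TDMA}$ for all $N\ge2$ and $\rho\in[\rho_0,1]$.*

**Proof.** Since $1-a^2\ge1-a$, formula (11) implies

$$
\tilde J_{\rm ET,PA}\ \ge\ 1+\frac\kappa\rho+\frac{1-a}{a^2\rho}. \tag{12}
$$

Part (a) now follows from Lemma 9 and Theorem 12.

For $\rho\ge1$, Markov's inequality gives $a\rho\le1$, and Lemma 11 gives $a\le1-1/e$. The right side of (12) is then at least $1+(1-a)/a=1/a\ge e/(e-1)$. This proves (b).

That right side is continuous in $\rho$. For each $N$, it therefore exceeds $1+1/(2\rho)$ in a neighborhood of $\rho=1$. By (a), only finitely many $N$ need to be considered, which proves (c). ∎

## 5. Evaluation under Actual Collisions

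Lemma 5 also gives the exact cost when the collisions themselves determine the losses.

**Theorem 16.** *Let Assumptions 1 and 3 hold. For all $N\ge2$ and $\rho\in(0,\infty)$, ETC has normalized cost*

$$
\tilde J=1+\frac\kappa\rho+\frac{1-a}{a^2\rho}+\frac{\mathbb E[T+v_1(T)^2;\ T<\tau]}{a\tau}. \tag{13}
$$

*All three statements of Theorem 15 hold for this cost. For each $N$, it is strictly larger than (11) at all sufficiently large loads.*

**Proof.** The variable $R$ depends on the first increment path only through whether $T\ge\tau$. Let $m_+$ and $m_-$ be its conditional means given $T\ge\tau$ and $T<\tau$. Both are finite by Wald's identity, because $K+1$ is a stopping time for $(T_k)$ with a geometric tail. Conditioning on $T_2$ gives

$$
m_+=\mathbb E[T;\,T<\tau]+(1-a)m_-,\qquad m_-=\mu+am_++(1-a)m_- .
$$

Hence $m_--m_+=\mu/a$ and $m_+=\mathbb E[T;\,T<\tau]/a+(1-a)\mu/a^2$. By Fact 4,

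$$
\frac{\mathbb E[q(v(T))R]}{c\mu}=m_++\frac{\mathbb E[v_1(T)^2;\ T<\tau]}a .
$$

Inserting this into (5) proves (13). In particular, (12) holds, and the proof of Theorem 15 used no other property of the ETC cost.

Finally, the difference between (13) and (11) is $\mathbb E[T+v_1(T)^2-\mu;\ T<\tau]/(a\tau)$. For fixed $\Delta$ and $\tau\to\infty$, the expectation tends to $\mu>0$. ∎

## 6. Conclusion

We derived the TDMA and pure ALOHA costs of Meister et al. (2022b) by following each noise increment until it is corrected. Their ALOHA formula is exact for independent losses, and (13) replaces it for actual collisions. In both models, TTC has the lower cost at every load $\rho\le1$ when $N\ge800$, and near full load for every $N\ge2$. The proofs use no extreme value asymptotics. They do not determine the smallest number of agents from which TTC is better at every feasible load.
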